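# The memory cost of schema matching on streams under a group of re-encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two streams may describe the same data and yet differ by an unknown re-encoding from a finite group $G$, such as a reordering of attributes or a relabeling of values. We ask how much memory it takes to find the re-encoding that best aligns their frequency tables. Similarity is the correlation of the tables after removing the part that $G$ cannot change, and the error $\varepsilon$ is additive. The answer is governed by the largest dimension $d$ of an irreducible representation of $G$ in the space of tables. With unrestricted running time, one pass and $\sqrt d/\varepsilon^2$ bits suffice, up to factors polylogarithmic in $|G|$, the domain size, the stream length and $1/\varepsilon$. Conversely, if $\varepsilon\le 1/16$ and $d$ exceeds a constant times $\varepsilon^{-2}\log(2|G|)$, every $p$-pass algorithm needs $\Omega(\sqrt d/(\varepsilon p))$ bits, even on insertion-only streams of length polynomial in the domain size. For small fixed $\varepsilon$, matching $n$ Boolean attributes by their joint distribution in one pass therefore takes $2^{n/2}$ bits up to factors polynomial in $n$. This remains true when the records arrive in random order.

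## 1. Introduction

Instance-level schema matching inspects the contents of two tables to find out how they correspond. Jaroszewicz, Ivantysynova and Scheffer [12] gave an algorithm that does this on streams with an accuracy guarantee. One of their metrics, the permuted Euclidean distance, compares two frequency vectors after the best relabeling of values.

Their metrics describe each attribute in isolation, and their experiments show the price. When many attributes have nearly the same distribution, a nearly optimal match is often the wrong one. The natural remedy is to compare joint distributions [13], so that the unknown becomes a re-encoding of whole records. Individual records, however, usually have tiny frequencies, and then an additive guarantee on the raw distance says nothing. It has remained unclear which matching problems admit a meaningful guarantee from a small summary of the streams.

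We answer this question for every finite group $G$ of admissible re-encodings, with the error measured against the distance of a random re-encoding. For fixed small error, the memory required in one pass is $\sqrt d$, up to factors polylogarithmic in the sizes of the group, the domain and the streams. Here $d$ is the largest dimension of an irreducible subspace of frequency tables. The upper bound is a linear sketch, whose running time we do not bound. The lower bound, which is our main contribution, holds for all algorithms, needs no deletions and extends to several passes.

Neither the number of candidate re-encodings nor the size of the domain predicts the answer. For an attribute with values modulo a prime $q$, an unknown offset costs polylogarithmic memory, and so does an unknown factor. Both together cost about $\sqrt q$. Unknown value labels in $n$ attributes cost memory polynomial in $n$ if each attribute has two values, and exponential in $n$ if each has three.

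Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 evaluates the bounds for specific groups, and Section 7 concludes. The proofs of the theorems are in the appendices.

## 2. Related work

Kang and Naughton [13] match attributes with opaque names and values through their pairwise dependencies. For a single attribute under arbitrary relabeling, only the sorted frequencies matter. Streaming algorithms for such information are given in [8,16].

The closest work on a proper group of re-encodings concerns cyclic shifts. Crouch and McGregor [9] gave linear sketches of size $\tilde O(\sqrt N)$ that approximate the shift distance of strings of length $N$ with fixed relative error. Andoni et al. [2] studied exact linear sketches for shifts, and Golan et al. [10] gave nonlinear ones. Uznański [19] uses Fourier sums for approximate pattern matching in streams. These guarantees are exact or relative, so they are not comparable with our upper bound. Representation theory has entered streaming lower bounds for graph problems [3]. We know of no earlier bound on matching streams in terms of irreducible dimensions.

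Our algorithm applies standard tools to irreducible components: norm sketches [1], hashing for frequent items [7] and recursive subsampling [6].

Lower bounds for linear sketches can sometimes be transferred to general algorithms, by the theorem of Li, Nguyen and Woodruff [15] or that of Jiang, Liu and Yu (see [21]). These transfers rely on deletions. We instead spread a weak signal over many pieces of the stream, as in the coin problem [5]. We bound the Fisher information of short messages as Barnes, Han and Özgür do [4], and we approximate the log-likelihood by a quadratic in the manner of Le Cam [14]. The use of a large irreducible dimension to force mixing is familiar from quasirandom groups [11].

## 3. Approximately optimal re-encodings

Let $X$ be the set of possible records, with $N=|X|\ge2$, and let $G$ be a group of permutations of $X$. The group acts on $\mathbb R^X$ by permuting coordinates. Two tables $R$ and $S$ arrive as a stream of at most $T$ updates, each of which inserts or deletes one record. Their final count vectors are $x,y\in\mathbb R^X$.

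We fix a $G$-invariant subspace $W\subseteq\mathbb R^X$ of features to be compared, and write $x_W$ for the orthogonal projection of $x$ onto $W$. We assume $\|x_W\|,\|y_W\|\ge1/N$. For every $W$ in Section 6, this holds whenever the projections are nonzero.

**Definition 1. Approximately Optimal Re-encoding.** *The similarity of $g\in G$ is*
$$\mathrm{sim}(g)=\frac{\langle x_W,\,g\,y_W\rangle}{\|x_W\|\,\|y_W\|}.$$
*The search problem asks for $g$ with $\mathrm{sim}(g)\ge\max_h\mathrm{sim}(h)-\varepsilon$. The value problem asks for a number within $\varepsilon$ of $\max_h\mathrm{sim}(h)$.*

The default choice is $W_0$, the orthogonal complement of the vectors fixed by $G$. It discards exactly the information that is the same for all candidates.

To relate this to [12], let $P=x/|R|$, $Q=y/|S|$ and $\mathrm{dist}(g)=\|P-gQ\|$. Then $\min_g\mathrm{dist}(g)$ is the permuted Euclidean distance with respect to $G$. Let $\mathrm{avg}$ be the mean of $\mathrm{dist}(g)^2$ over $G$. For $W=W_0$ we have
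$$\mathrm{dist}(g)^2=\mathrm{avg}-2\|P_W\|\|Q_W\|\,\mathrm{sim}(g),\qquad 2\|P_W\|\|Q_W\|\le\mathrm{avg}.$$
A solution of the search problem thus satisfies $\mathrm{dist}(g)^2\le\min_h\mathrm{dist}(h)^2+\varepsilon\cdot\mathrm{avg}$.

**Definition 2. Degree.** *A nonzero invariant subspace is irreducible if its only invariant subspaces are zero and itself. The degree $d$ is the largest dimension of an irreducible real subspace of $W$.*

The triple $(X,G,W)$ is fixed in advance. Data that depend on it alone, such as a basis of $W$, are read-only and do not count as memory. Our upper bound charges for random seeds. Our lower bounds allow free randomness and arbitrary computation between updates.

## 4. Matching algorithm

The space $W$ is an orthogonal sum of irreducible blocks, each of dimension at most $d$. Since $g$ acts on each block separately, the inner product in Definition 1 is a sum over blocks. The algorithm in Table 1 subsamples the blocks and retains the heaviest ones at each sampling rate.

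Within a block, it measures $x$ and $y$ in independent random directions. With $r$ directions on each side there are $r^2$ pairs of measurements, which is why $r\approx\sqrt d$ suffices.

**Table 1. Block sketch**

> **Input:** an orthogonal decomposition $W=V_1\oplus\dots\oplus V_B$ into irreducible blocks with orthonormal bases; parameters $\varepsilon$ and $\delta$. Write $x_b$ for the component of $x$ in $V_b$.
>
> **Let** $m=\lceil\log_2B\rceil+7$, $\kappa=\lceil Cm^5/\varepsilon^2\rceil$ and $r=\lceil\kappa\sqrt d\,\rceil$, for a large constant $C$. Different levels use independent randomness.
>
> 1. **Let** $I_0=\{1,\dots,B\}$. For each level $\ell<m$, draw pairwise independent uniform signs $\omega_\ell(b)$, and let $I_{\ell+1}=\{b\in I_\ell:\omega_\ell(b)=-1\}$. Put $x^\ell=\sum_{b\in I_\ell}x_b$, and define $y^\ell$ likewise.
> 2. **For** each level, maintain $\langle a_i,x^\ell\rangle$ and $\langle a_i',y^\ell\rangle$ for $i\le r$. The $a_i,a_i'$ are independent vectors whose coordinates are four-wise independent signs.
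> 3. **For** each level, maintain $O(m)$ tables. Each hashes the blocks into $10\kappa$ buckets, pairwise independently, and keeps a constant-size norm sketch [1] of the part of $x^\ell$ in each bucket.
> 4. At the end, score each block by the median estimated squared norm of its buckets. **Let** $H_\ell$ contain the $\kappa$ blocks of $I_\ell$ with the highest scores, or all of $I_\ell$ if it is smaller.
> 5. **Let** $\tilde x^\ell=\frac1r\sum_i\langle a_i,x^\ell\rangle a_i$ and $\tilde y^\ell=\frac1r\sum_i\langle a_i',y^\ell\rangle a_i'$. Estimate $\langle x_W,gy_W\rangle$ by
> $$\sum_{\ell<m}2^\ell\sum_{b\in H_\ell}\omega_\ell(b)\,\langle\tilde x^\ell_b,\,g\tilde y^\ell_b\rangle .$$
> 6. **Return** the median of $O(\log(|G|/\delta))$ independent copies, divided by estimates [1] of $\|x_W\|$ and $\|y_W\|$.

**Theorem 1.** *Let $0<\varepsilon,\delta\le1/2$. For every $(X,G,W)$ there is a one-pass algorithm that, with probability $1-\delta$, estimates $\mathrm{sim}(g)$ within $\varepsilon/2$ for all $g\in G$ simultaneously. It allows insertions and deletions in any order, and its memory in bits is*
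$$\min\Big\{\frac{\sqrt d}{\varepsilon^2},\ \frac{\sqrt{\dim W}}{\varepsilon}+\frac1{\varepsilon^2}\Big\}\cdot\log\frac{|G|}{\delta}\cdot\mathrm{polylog}\frac{NT}{\varepsilon}.$$

Enumerating $G$ then solves both problems. It also gives an $\varepsilon$-correct ordering of the candidates in the sense of [12]. Appendix A contains the proof.

## 5. Lower bounds

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider a randomized algorithm with $p$ passes and $s$ bits of memory that succeeds with probability $2/3$ on insertion-only streams of length at most $N^C$.*

*(a) Let $W$ be orthogonal to the constant vector, let $\varepsilon\le1/16$, and let $d\ge C\varepsilon^{-2}\log(2|G|)$. If the algorithm solves the search problem or the value problem, then $ps=\Omega(\sqrt d/\varepsilon)$.*

*(b) Let $d$ be the degree of $W_0$, let $\alpha\ge1$, and let $d\ge C\alpha^4\log(2|G|)$. Put $\mathrm{opt}=\min_g\mathrm{dist}(g)$. If the algorithm finds $g$ with $\mathrm{dist}(g)\le\alpha\cdot\mathrm{opt}$, or finds a number in $[\mathrm{opt},\alpha\cdot\mathrm{opt}]$, then $ps=\Omega(\sqrt d/\alpha^3)$.*

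Fix $\varepsilon\le1/16$, $W=W_0$ and $T=N^C$. Theorems 1 and 2 then leave two cases. Either $d=O(\log(2|G|))$, and memory polynomial in $\log|G|$ and $\log N$ suffices, or the bounds match up to such a polynomial. Part (b) shows that every constant-factor approximation of the permuted Euclidean distance is at least as expensive.

The usual reduction, in which one party holds $R$ and another holds $S$, cannot prove this. The first party could send $O(\varepsilon^{-2}\log|G|)$ random projections of $x$, and the second could evaluate every candidate.

We therefore divide the stream among many players, each of whom sees only a faint trace of two hidden vectors. We show that their entire conversation behaves like a noisy *linear* measurement of those vectors, with total information $O(ps)$. Irreducibility implies that such a measurement reveals almost nothing about $g$ until $ps$ reaches $\sqrt d$.

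For reordered attributes, an adversarial arrival order is not needed.

**Theorem 3.** *Let $X=\{0,1\}^n$ with $n$ sufficiently large, let $G$ permute the attributes, and let $W=W_0$ and $\varepsilon=1/16$. Suppose that $R$ and $S$ have equal size $2^{O(n)}$, that each arrives in an independent uniformly random order, and that their records alternate. An algorithm with $p$ passes and $s$ bits that solves the search or value problem with probability $2/3$ has $ps\ge2^{n/2}/n^{O(1)}$.*

Both theorems are proved in Appendices B and C.

## 6. Groups of re-encodings

Let $X$ consist of records with $n$ attributes and $q$ values per attribute. Table 2 lists the one-pass memory for fixed $\varepsilon\le1/16$ and $T=N^C$, up to factors polynomial in $n$ and $\log q$. In rows 3–5, $q$ is fixed. In row 6, $k\ge2$ is fixed and the degree of the polynomial does not depend on it. We take $W=W_0$ except in row 6.

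**Table 2. Memory needed for matching**

| | Unknown re-encoding | Degree $d$ | Memory |
|---|---|---|---|
| 1 | Offsets modulo $q$; or invertible factors modulo $q$ | at most 2 | $\mathrm{poly}(n,\log q)$ |
| 2 | $v\mapsto av+b$ with $a\ne0$; $n=1$, $q$ prime | $q-1$ | $\sqrt q$ |
| 3 | Value labels in every attribute | $(q-1)^n$ | $(q-1)^{n/2}$ |
| 4 | Attribute order | at least $q^n/(n+1)^{q^2}$ | $q^{n/2}$ |
| 5 | Attribute order and value labels | at least $q^n/(n+1)$ | $q^{n/2}$ |
| 6 | Attribute order; $q=2$; interactions up to order $k$ | $\Theta(n^k)$ | $n^{k/2}$ |

The degrees follow from a standard count [18].

**Lemma 1.** *If $G$ acts on $Y$ and has $o$ orbits on $Y\times Y$, then an orthogonal decomposition of $\mathbb R^Y$ into nonzero invariant subspaces has at most $o$ terms.*

*Proof.* The projections onto the terms are linearly independent and commute with $G$. A matrix commutes with $G$ exactly when it is constant on each orbit of pairs. □

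In row 1 the group is commutative, so its real irreducible subspaces have dimension at most two. In row 2 there are two orbits of pairs, so $W_0$ is irreducible.

In row 3 there are $2^n$ orbits. Split $\mathbb R^q$ into the constants and their complement in each attribute. This produces $2^n$ invariant subspaces, which must therefore be irreducible. The largest has dimension $(q-1)^n$.

In row 4 an orbit is determined by a $q\times q$ table of counts, and in row 5 by the Hamming distance. An irreducible subspace of dimension above one always lies in $W_0$. For these two rows, the second bound of Theorem 1 also matches the dependence on $\varepsilon$ in Theorem 2(a), throughout its range.

In row 6, $W$ is spanned by the parities of between 1 and $k$ attributes. The parities of each order span an invariant subspace, and there are at most $k+1$ orbits on pairs of $k$-subsets. Hence $\binom nk/(k+1)\le d\le\binom nk$ for $n\ge2k$.

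These bounds also show when reading the whole stream can beat sampling. Suppose that $G$ is transitive and $\log|G|=o(N)$. Let $R$ be a random half of $X$, and let $S$ be either the same half or an independent one. With high probability the best similarity is $1$ in the first case and $o(1)$ in the second. Samples have the same law in both cases until a record repeats, so sampling needs $\Omega(\sqrt N)$ records. Up to the logarithmic factors above, a streaming algorithm can use less memory than this exactly when $d$ is much smaller than $N$.

## 7. Conclusion

For a fixed small additive error in correlation, the square root of the degree determines the one-pass memory cost of matching, up to polylogarithmic factors. Commutative groups of re-encodings are cheap. Matching whole records under an unknown attribute order takes exponential memory, and polynomially many passes do not change this.

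The results have limits. The algorithm searches $G$ exhaustively. For general groups, a factor $1/\varepsilon$ separates the two bounds. The lower bound says nothing when $d=O(\log|G|)$, which includes a single attribute under all relabelings. Its hard instances are perturbations of a uniform table, so they settle neither uncentered cosine similarity on insertion-only streams nor the recognition of exact copies. Finally, for relative approximation of the distance we have proved only the lower bound.

## Appendix A. Proof of Theorem 1

Write $x,y$ for $x_W,y_W$, and fix $g$.

**Bilinear estimates.** For a vector $a$ of four-wise independent signs and any $v$,
$$\mathbb E\,\langle a,v\rangle\langle a,x\rangle=\langle v,x\rangle,\qquad \mathrm{Var}\big(\langle a,v\rangle\langle a,x\rangle\big)\le2\|v\|^2\|x\|^2.$$
So $\tilde x=\frac1r\sum_i\langle a_i,x\rangle a_i$ has mean $x$ and covariance $C_x\preceq\frac2r\|x\|^2I$. The same holds for the independent vector $\tilde y$. For a fixed matrix $M$ with $\|M\|\le1$, the estimate $\langle\tilde x,M\tilde y\rangle$ is unbiased, and its variance is
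$$y^\top M^\top C_xMy+x^\top MC_yM^\top x+\mathrm{Tr}(C_xMC_yM^\top)\le\Big(\frac4r+\frac{4\|M\|_F^2}{r^2}\Big)\|x\|^2\|y\|^2. \tag{1}$$
Taking $M=g$ and $r=O(\sqrt{\dim W}/\varepsilon+\varepsilon^{-2})$ gives the second bound of the theorem, without subsampling. We turn to the first.

**Selected blocks.** Condition on $I_\ell$ and fix $b\in I_\ell$. In one table, the other blocks in the bucket of $b$ have total squared norm at most $\|x^\ell\|^2/\kappa$ with probability $0.9$. The norm sketch estimates the squared norm of the bucket within a factor two with probability $0.9$. After taking medians, with probability $1-1/(100m)$ every block has its score in
$$\big[\tfrac12\|x_b\|^2,\ 2\|x_b\|^2+2\|x^\ell\|^2/\kappa\big].$$
Among $\kappa$ selected blocks, one has squared norm at most $\|x^\ell\|^2/\kappa$. Hence every $b\in I_\ell\setminus H_\ell$ satisfies
$$\|x_b\|^2\le8\|x^\ell\|^2/\kappa. \tag{2}$$

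**Error at one level.** Put $f_b=\langle x_b,gy_b\rangle$ and $F_\ell=\sum_{b\in I_\ell}f_b$. Then $F_\ell-2F_{\ell+1}=\sum_{b\in I_\ell}\omega_\ell(b)f_b$. The set $I_m$ is empty with probability at least $0.99$, and in that case
$$\langle x,gy\rangle=\sum_{\ell<m}2^\ell\sum_{b\in I_\ell}\omega_\ell(b)f_b .$$

Step 5 makes two errors at level $\ell$. First, it omits the blocks outside $H_\ell$. The signs $\omega_\ell$ are independent of $I_\ell$ and $H_\ell$, so by (2) this error has conditional second moment
$$\sum_{b\in I_\ell\setminus H_\ell}f_b^2\le8\|x^\ell\|^2\|y^\ell\|^2/\kappa .$$
Second, it estimates the remaining sum. Apply (1) with $M$ equal to $\omega_\ell(b)g$ on each block of $H_\ell$ and zero elsewhere. Since $\|M\|_F^2\le\kappa d$, this error also has conditional second moment at most $8\|x^\ell\|^2\|y^\ell\|^2/\kappa$.

**Total error.** By Markov's inequality, $2^\ell\|x^\ell\|^2\le100m\|x\|^2$ except with probability $1/(100m)$, and likewise for $y$. Apply Chebyshev's inequality to each error with the same failure probability. With probability at least $0.9$, the total error is
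$$O(m^{5/2}\kappa^{-1/2})\,\|x\|\|y\|,$$
which is an arbitrarily small constant multiple of $\varepsilon\|x\|\|y\|$ for large $C$. The median in Step 6 extends this to all $g$ with probability $1-\delta/2$. The two norms are estimated within a factor $1\pm\varepsilon/10$ using $O(\varepsilon^{-2}\log(1/\delta))$ further counters [1].

**Memory.** Each copy has $O(m(r+m\kappa))$ counters, and its seeds take $O(\log(N/\varepsilon))$ bits per counter. Every counter is a linear function of the counts, with coefficients bounded by $\sqrt N$. Round these coefficients to a sufficiently high fixed power of $\varepsilon/(NT)$. Because $\|x\|,\|y\|\ge1/N$, this adds only a negligible term to (2) and to the final error. Each counter then needs $O(\log(NT/\varepsilon))$ bits. Coordinates of $\tilde x^\ell$ and $\tilde y^\ell$ are recomputed from the counters when needed. □

## Appendix B. Many players with short messages

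Notation in this appendix is independent of Appendix A. Let $G$ act irreducibly on $\mathbb R^d$ by orthogonal matrices, and let $\mathbb E_g$ denote the average over $G$.

For $b\in\mathbb R^d$, the matrix $\mathbb E_g(gb)(gb)^\top$ is symmetric and commutes with $G$. Its eigenspaces are invariant, so it equals $\|b\|^2I/d$. Thus
$$\mathbb E_g\langle a,gb\rangle^2=\|a\|^2\|b\|^2/d. \tag{3}$$
For $0<t<1$, define
$$K_g=t\begin{pmatrix}0&g\\ g^\top&0\end{pmatrix}.$$
Then $\|K_g\|=t$. By (3), the triangle inequality in $L^2$ and Cauchy–Schwarz,
$$\mathbb E_g(a^\top K_gb)^2\le t^2\|a\|^2\|b\|^2/d\qquad(a,b\in\mathbb R^{2d}). \tag{4}$$

Fix $\sigma\ge1$, $L\ge d$ and $2d\times L$ matrices $B_1,\dots,B_k$ of operator norm at most one. Put $\gamma=\sigma/\sqrt k$. Given $\theta\in\mathbb R^{2d}$, player $i$ independently receives $\xi_i\in\{\pm1\}^L$ with probability proportional to $\exp(\gamma\langle\theta,B_i\xi_i\rangle)$. Its coordinates are independent biased signs.

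The players run a deterministic protocol on a shared board. The speaking order and message lengths are fixed, and each player writes at most $c\ge1$ bits in total. In the *null model*, $\theta\sim\mathcal N(0,I)$. In *model $g$*, $\theta\sim\mathcal N(0,I+K_g)$. Let $\Pi_0$ and $\Pi_g$ be the corresponding laws of the transcript $\tau$.

**Lemma 2.** *There are absolute constants $C_0$ and $a_0>0$ such that, if*
$$k\ge C_0\Big(\frac{\sigma^2L}{1-t}\Big)^6\qquad\text{and}\qquad t\sigma^2c\le a_0\sqrt{(1-t)d},$$
*then $\mathbb E_g\,\mathrm{TV}(\Pi_g,\Pi_0)\le0.1$.*

*Proof.* We proceed in four steps. Implied constants do not depend on $C_0$ or $a_0$.

**Step 1: derivatives of the log-likelihood.** The inputs that produce $\tau$ form a product $\Omega_1\times\dots\times\Omega_k$. So the log-probability of $\tau$ at parameter $z$ is
$$\Phi(z)=\sum_i\Big(\ln\sum_{\xi\in\Omega_i}e^{\gamma\langle z,B_i\xi\rangle}-\ln\sum_{\xi\in\{\pm1\}^L}e^{\gamma\langle z,B_i\xi\rangle}\Big).$$
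In this step, fix $\theta$ and take all expectations under this parameter. Put $\zeta_i=B_i(\xi_i-\mathbb E\xi_i)$ and $m_i=\mathbb E[\zeta_i\mid\tau]$. Differentiation gives $\nabla\Phi(\theta)=m$ and $\nabla^2\Phi(\theta)=-F+H$, where
$$m=\gamma\sum_im_i,\qquad F=\gamma^2\sum_im_im_i^\top,\qquad H=\gamma^2\sum_i\big(\mathbb E[\zeta_i\zeta_i^\top\mid\tau]-\mathbb E\zeta_i\zeta_i^\top\big).$$
At every $z$, the third derivative is $\gamma^3$ times a signed sum of $2k$ third central moments of vectors of norm at most $\sqrt L$. Its norm as a trilinear form is therefore at most $\Lambda=16\sigma^3L^{3/2}/\sqrt k$.

Hoeffding's lemma gives $\mathbb Ee^{\langle a,\zeta_i\rangle}\le e^{\|a\|^2/2}$. By Jensen's inequality, $e^{\langle a,m_i\rangle}\le e^{\|a\|^2/2}/\Pr[\Omega_i]$. Taking $a=m_i$ yields $\|m_i\|^2\le2\ln(1/\Pr[\Omega_i])$.

Given the other players' inputs, at most $2^c$ transcripts are possible, and each has conditional probability $\Pr[\Omega_i]$. The entropy bound gives $\mathbb E\|m_i\|^2\le2c$. Also $\mathbb E\|m_i\|^2\le\mathbb E\|\zeta_i\|^2\le L$.

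The inputs remain independent given $\tau$. Hence $\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle\zeta_i,\zeta_j\rangle=0$ for $i\ne j$. The summands of $H$ are orthogonal for the same reason. Consequently,
$$\mathbb E\|m\|^2=\mathbb E\,\mathrm{Tr}F\le\sigma^2\min(2c,L),\qquad\mathbb E\|H\|_F^2\le16\sigma^4L^2/k. \tag{5}$$

**Step 2: a quadratic approximation.** Now draw $(\theta,\tau)$ from the null model, and draw $g$ independently. Put $b=m+F\theta$ and
$$\tilde\Phi(z)=\Phi(\theta)+\langle m,z-\theta\rangle-\tfrac12(z-\theta)^\top F(z-\theta)=\mathrm{const}+\langle b,z\rangle-\tfrac12z^\top Fz.$$
Taylor's theorem gives, for all $z$,
$$\begin{aligned}|\Phi(z)-\tilde\Phi(z)|&\le\|H\|\|z-\theta\|^2+\Lambda\|z-\theta\|^3,\\ \|\nabla\Phi(z)-\nabla\tilde\Phi(z)\|&\le\|H\|\|z-\theta\|+\Lambda\|z-\theta\|^2.\end{aligned} \tag{6}$$

Let $\nu$ be the posterior law of the parameter given $\tau$. Its density is proportional to $e^{\Phi(z)-\|z\|^2/2}$. Integration by parts shows that its mean $\bar z$ equals $\mathbb E_\nu\nabla\Phi(z)$. If $z\sim\nu$, then $(z,\tau)$ has the same law as $(\theta,\tau)$. Thus $\mathbb E\|\bar z\|^2\le\mathbb E\|m\|^2$, and $z$ is marginally standard Gaussian.

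By (5) and Markov's inequality, there is an event $\mathcal E$ of probability at least $0.95$, not involving $g$, on which
$$\mathrm{Tr}F,\ \|\bar z\|^2=O(\sigma^2c),\qquad\|m\|^2,\ \|\theta\|^2=O(\sigma^2L),$$
$$\mathbb E_\nu\|z-\theta\|^3=O(L^{3/2}),\qquad\|H\|=O(\sigma^2L/\sqrt k).$$
We may also require $\|\theta\|^2=O(L)$ on $\mathcal E$. From now on we work on this event.

Put $\Gamma=(I+F)^{-1}$ and $\mu=\Gamma b$. Averaging the second line of (6) under $\nu$ gives $\|\bar z-(b-F\bar z)\|\le1$ for large $C_0$. Multiplying by $\Gamma$ gives $\|\bar z-\mu\|\le1$, so
$$\|\mu\|^2=O(\sigma^2c). \tag{7}$$

**Step 3: replacing the likelihood.** Write $K=K_g$ and $\Sigma=I+K$. For a covariance matrix $\Sigma'$, let $Z(\Sigma')=\int e^{\tilde\Phi}\,d\mathcal N(0,\Sigma')$. Let $\tilde\nu$ be the probability measure proportional to $e^{\tilde\Phi}\,d\mathcal N(0,\Sigma)$.

This measure is Gaussian, with covariance $\Gamma_g=(\Sigma^{-1}+F)^{-1}\preceq2I$ and mean $\Gamma_gb=\theta+\Gamma_g(m-\Sigma^{-1}\theta)$. Therefore
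$$\mathbb E_{\tilde\nu}\|z-\theta\|^3=O\big(\sigma^3L^{3/2}/(1-t)^3\big).$$
By (6) and the choice of $k$, the mean of $|\Phi-\tilde\Phi|$ is at most $0.01$ under both $\nu$ and $\tilde\nu$. Jensen's inequality now gives
$$\frac{Z(I)}{\Pi_0(\tau)}=\mathbb E_\nu e^{\tilde\Phi-\Phi}\ge e^{-0.01},\qquad\frac{\Pi_g(\tau)}{Z(\Sigma)}=\mathbb E_{\tilde\nu}e^{\Phi-\tilde\Phi}\ge e^{-0.01}.$$
Hence
$$\ln\frac{\Pi_g(\tau)}{\Pi_0(\tau)}\ge\ln\frac{Z(\Sigma)}{Z(I)}-0.02. \tag{8}$$

**Step 4: averaging over the group.** Put $A=I-\Gamma$ and $J=A^{1/2}KA^{1/2}$. Then $0\preceq A\preceq I$, $\mathrm{Tr}A\le\mathrm{Tr}F$ and $\|J\|\le t$. The Gaussian integral is
$$Z(\Sigma)=e^{\mathrm{const}}\det(I+\Sigma F)^{-1/2}\exp(\tfrac12b^\top\Gamma_gb).$$
Since $I+\Sigma F=(I+KA)(I+F)$,
$$\ln\frac{\det(I+\Sigma F)}{\det(I+F)}=\ln\det(I+J)\le\mathrm{Tr}(KA).$$
Similarly, $\Gamma_g=(I+K)(I+AK)^{-1}\Gamma$. Subtracting $\Gamma$ and using the Woodbury identity,
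$$\Gamma_g-\Gamma=\Gamma K(I+AK)^{-1}\Gamma=\Gamma\big(K-KA^{1/2}(I+J)^{-1}A^{1/2}K\big)\Gamma .$$
It follows that
$$2\ln\frac{Z(\Sigma)}{Z(I)}\ge-\mathrm{Tr}(KA)+\mu^\top K\mu-\frac{\|A^{1/2}K\mu\|^2}{1-t}. \tag{9}$$

Only $K$ depends on $g$. Write $A=\sum_ja_ja_j^\top$ and apply (4) to each term:
$$\mathbb E_g|\mathrm{Tr}(KA)|\le\frac{t\,\mathrm{Tr}A}{\sqrt d},\qquad\mathbb E_g|\mu^\top K\mu|\le\frac{t\|\mu\|^2}{\sqrt d},\qquad\mathbb E_g\|A^{1/2}K\mu\|^2\le\frac{t^2\|\mu\|^2\,\mathrm{Tr}A}{d}.$$
By (7) and the assumption on $c$, the negative part of (9) has mean $O(a_0+a_0^2)$ over $g$.

Finally, $\mathrm{TV}(\Pi_g,\Pi_0)=\mathbb E_{\Pi_0}(1-\Pi_g/\Pi_0)_+$ and $1-e^u\le-u$. Using (8) on $\mathcal E$ and the bound $1$ off it,
$$\mathbb E_g\,\mathrm{TV}(\Pi_g,\Pi_0)\le0.05+0.02+O(a_0+a_0^2)\le0.1$$
for small $a_0$. □

## Appendix C. Proofs of Theorems 2 and 3

In both proofs, each player generates one consecutive piece of the stream. The players simulate the algorithm by writing its memory on the board after each piece, in every pass. This is a protocol with $c=ps$, and we may assume $c\ge1$. We fix the algorithm's random bits, apply Lemma 2 and average over those bits. So, when the hypotheses of the lemma hold, the law of the *output* in model $g$ is within total variation $0.1$ of its null law, on average over $g$.

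Let $V\subseteq W$ be irreducible of dimension $d$, and let $U:\mathbb R^d\to V$ be an isometry. We use $U$ to let $G$ act on $\mathbb R^d$, and put $\chi(h)=\mathrm{Tr}(h)/d$.

By (3), each diagonal entry of a random $g$ has second moment $1/d$. Hence $\mathbb E_g\chi(g)^2\le1/d$, and for every fixed $h$,
$$\Pr_g[\chi(hg^{-1})\ge1/2]\le4/d. \tag{10}$$
Write $\theta=(w,w')$. In model $g$ we have $\mathbb E\langle w,hw'\rangle=td\,\chi(hg^{-1})$.

### The instance for Theorem 2

Take $L=2d$ and $B_i=I$, and let $k$ be the smallest integer allowed by Lemma 2. Split each input as $\xi_i=(\xi_i^R,\xi_i^S)$, and put
$$u=k^{-1/2}\sum_i\xi_i^R,\qquad v=k^{-1/2}\sum_i\xi_i^S,\qquad \rho=\frac{t\sigma^2}{1+\sigma^2},\qquad\beta=\sqrt{\frac{\log(2|G|)}d}.$$
Statements below about model $g$ also hold in the null model, with $\rho$ replaced by zero.

**Lemma 3.** *Suppose that $\beta\le1$. In model $g$, with probability at least $0.95$, both $\|u\|^2$ and $\|v\|^2$ equal $(1+\sigma^2)d\,(1+O(\beta))$, and for all $h\in G$,*
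$$\langle u,hv\rangle=(1+\sigma^2)d\,\big(\rho\,\chi(hg^{-1})+O(\beta)\big).$$

*Proof.* Given $\theta$, the mean of $u$ is $\sqrt k\tanh(\gamma w)$, taken coordinatewise. It differs from $\sigma w$ by at most $\sigma^3\|w\|^3/k$ in norm, which is negligible when $\|w\|^2=O(d)$.

Put $z=u-\mathbb E[u\mid\theta]$, and define $z'$ likewise for $v$. Given $\theta$, their coordinates are independent, centered and subgaussian with variance proxy one. The variance of $z_j$ is $1-O(\sigma^2w_j^2/k)$, and similarly for $z'_j$. Chebyshev's inequality gives the claim about the norms.

For the inner products, expand
$$\langle\sigma w+z,\,h(\sigma w'+z')\rangle=\sigma^2\langle w,hw'\rangle+\sigma\langle z,hw'\rangle+\langle\sigma w+z,hz'\rangle .$$
The expression $\langle w,hw'\rangle$ is a quadratic form of operator norm at most one in $2d$ standard Gaussians. By the Hanson–Wright inequality [20], it is within $O(\sqrt{d\lambda}+\lambda)$ of its mean except with probability $2e^{-\lambda}$. The other two terms are conditionally subgaussian, with variance proxies $\sigma^2\|w'\|^2$ and $\|\sigma w+z\|^2$. Take $\lambda$ to be a large constant times $\log(2|G|)$, and apply a union bound over $h$. □

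Let $M=\lceil d\sqrt{kN}\rceil$. Player $i$ inserts record $j$ into $R$ exactly
$$\big\lfloor M\big(\sqrt d+(U\xi_i^R)_j\big)\big\rfloor$$
times, and fills $S$ in the same way from $\xi_i^S$. These numbers are nonnegative because $\|U\xi_i^R\|=\sqrt d$. For the parameters chosen below, $k=d^{O(1)}$, so the stream has length $N^{O(1)}$. The final counts are
$$x=kM\sqrt d\,\mathbf 1+M\sqrt k\,Uu-e,\qquad\|e\|\le k\sqrt N\le M\sqrt k/d, \tag{11}$$
and similarly for $y$.

### Theorem 2(a)

Take $\sigma=1$ and $t=8\varepsilon$, so that $\rho=4\varepsilon$ and $t\le1/2$. The projection onto $W$ removes the constant term in (11). For large $C$, Lemma 3 shows that with probability $0.95$,
$$|\mathrm{sim}(h)-4\varepsilon\,\chi(hg^{-1})|\le\varepsilon/2\qquad\text{for all }h. \tag{12}$$
In the null model, the corresponding bound is $|\mathrm{sim}(h)|\le\varepsilon/2$. On these events the norm assumption of Section 3 holds.

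A correct answer to the value problem is at least $2.5\varepsilon$ in model $g$, and at most $1.5\varepsilon$ in the null model. The two output laws thus differ by at least $(2/3-0.05)-(1/3+0.05)>0.2$.

A correct answer $h$ to the search problem has $\mathrm{sim}(h)\ge2.5\varepsilon$, and so $\chi(hg^{-1})\ge1/2$. In model $g$ this happens with probability above $0.6$. In the null model the output is independent of $g$, so by (10) it happens with probability at most $4/d<0.1$.

Either case contradicts the conclusion of Lemma 2. Therefore $t\,ps>a_0\sqrt{d/2}$, which gives $ps=\Omega(\sqrt d/\varepsilon)$. □

### Theorem 2(b)

Take $\eta=1/(10\alpha^2)$, $t=1-\eta$ and $\sigma^2=1/\eta$, so that $\rho\ge1-2\eta$. Put $T_0=kM\sqrt d\,N$. Since $V\perp\mathbf 1$, we have $T_0-kN\le|R|\le T_0$. Also $\|x\|\le2T_0/\sqrt N$. These bounds give $\|T_0P-x\|\le4k\sqrt N$, and the same holds for $Q$ and $y$. With (11),
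$$\frac{T_0}{M\sqrt k}\,\mathrm{dist}(h)=\|u-hv\|+O(1/d).$$

By Lemma 3 and the assumption on $d$, with probability $0.95$ a fixed multiple of $\mathrm{dist}(h)^2$ lies within $\eta$ of $1-\rho\chi(hg^{-1})$ for all $h$. In these units, $\alpha^2\mathrm{opt}^2\le3\eta\alpha^2=0.3$ in model $g$. Every $h$ with $\chi(hg^{-1})<1/2$ has squared distance at least $0.4$. In the null model, every $h$ has squared distance at least $0.9$.

The two arguments from part (a) apply again. They give $ps>a_0\eta^{3/2}\sqrt d=\Omega(\sqrt d/\alpha^3)$. □

### Theorem 3

Let $\bar j$ be the bitwise complement of the record $j$. The functions with $f(\bar j)=-f(j)$ form an invariant subspace of dimension $N/2$. By Lemma 1, it contains an irreducible subspace $V\subseteq W_0$ of dimension $d\ge N/(2(n+1)^4)$. We use this $V$ and this $d$. The rows $U_j$ of $U$ satisfy $U_{\bar j}=-U_j$ and $\sum_jU_jU_j^\top=I$.

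Take $L=N^2$, $t=1/4$ and $\sigma^2=C_1N/d$, for a large constant $C_1$. The smallest $k$ allowed by Lemma 2 is $2^{O(n)}$.

Each player produces $L$ records, alternately for $R$ and $S$. For each record, draw a public uniform $j\in X$. The corresponding column of $B_i$ is $(U_j,0)/\sqrt N$ for a record of $R$, and $(0,U_j)/\sqrt N$ for a record of $S$. The player outputs $j$ if the corresponding sign of $\xi_i$ is positive, and $\bar j$ otherwise.

By a Chernoff bound, except with probability $2kNe^{-N/6}<0.01$, no player draws any $j$ more than $N$ times for one table. In that case $\|B_i\|\le1$ for all $i$. The public draws are independent of $\theta$ and $g$, so we may condition on them and apply Lemma 2. This raises its bound from $0.1$ to $0.11$.

Given only $\theta$, all records are independent, and each record of $R$ equals $j$ with probability
$$\frac1N\Big(1+\tanh\frac{\gamma(Uw)_j}{\sqrt N}\Big).$$
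The same formula with $w'$ describes $S$. In particular, given the two tables, their orders are independent and uniformly random.

Each table has $T'=kN^2/2$ records. Up to a relative error $o(1)$, with probability $1-o(1)$, the projection of $\mathbb E[x\mid\theta]$ onto $W_0$ is the multiple of $Uw$ with squared norm
$$T'\cdot\frac{\sigma^2d}{2N}=\frac{C_1T'}2.$$
The sampling noise satisfies $\mathbb E\|x-\mathbb E[x\mid\theta]\|^2\le T'$. For large $C_1$, Markov's inequality shows that with probability $0.98$ the unit vectors in the directions of $x_W$ and $y_W$ are within $0.01$ of those in the directions of $Uw$ and $Uw'$.

Since $\log|G|=o(d)$, the Gaussian estimate in the proof of Lemma 3 gives, with probability $1-o(1)$,
$$\frac{\langle w,hw'\rangle}{\|w\|\|w'\|}=\tfrac14\chi(hg^{-1})+o(1)\qquad\text{for all }h.$$
Thus (12) and its null version hold with $\varepsilon=1/16$ and probability $0.95$. The arguments for Theorem 2(a) now yield
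$$ps=\Omega(\sqrt d/\sigma^2)=\Omega(d^{3/2}/N)\ge2^{n/2}/n^{O(1)}.\qquad□$$
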